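# How Much Can Localization Gain? Global Entropy, Local Entropy and the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under bounded noise, the excess risk of empirical risk minimization is controlled by the fixed point $\gamma^{\rm loc}(n)$ of the local empirical entropy. This quantity can be much smaller than the global entropy $\log\mathcal S_{\mathcal F}(n)$, and the standard example is the class of thresholds. We ask how large the gap can be when long thresholds are absent. We prove that every VC class satisfies
$$(\log \mathcal S_{\mathcal F}(n))^2\lesssim \ell(n)\,\gamma^{\rm loc}(n)\log n,$$
where $\ell(n)$ is its largest Littlestone dimension on $n$ points, and that this inequality is sharp. In particular, among infinite classes of Littlestone dimension at most $L$, the largest factor that localization can gain is of order $\sqrt L$. Such a gain cannot persist: for a fixed class, the growth exponents of the two entropies differ by a factor $O(\log L)$.

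## 1. Introduction

The oldest generalization bounds for a class $\mathcal F$ of binary classifiers are global. They count all the labelings of $n$ points and charge the logarithm of this number. Local bounds charge only the entropy of a small neighbourhood of the target. For large nonparametric classes the two approaches give the same rates [2], but for VC classes they need not. Zhivotovskiy and Hanneke [1] bounded the risk of empirical risk minimization (ERM) first by a fixed point $\gamma^*(n)$ of the global empirical entropy, and then by a fixed point $\gamma^{\rm loc}(n)$ of the local one. For linear separators the two are of the same order. For thresholds, $\gamma^*(n)\simeq\log n$ while $\gamma^{\rm loc}(n)\simeq1$.

Thresholds are a special example, because they are the obstruction to online learning. A class contains arbitrarily long thresholds exactly when its Littlestone dimension is infinite (see [5]). This suggests a question that does not seem to have been asked: *how much can localization gain on a class of small Littlestone dimension?*

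Let $\ell(n)$ be the largest Littlestone dimension of $\mathcal F$ on $n$ points. Existing results, recalled in Section 2, bound the global entropy by the product of any two of three quantities:
$$\log\mathcal S_{\mathcal F}(n)\lesssim\min\bigl\{\ell(n)\log n,\ \ \gamma^{\rm loc}(n)\log n,\ \ \ell(n)\gamma^{\rm loc}(n)\bigr\}.\tag{1}$$
For Littlestone dimension $L$, these bounds allow a gain of order $L$.

We show that the right bound is the square root of the product of all three:
$$\log\mathcal S_{\mathcal F}(n)\lesssim\sqrt{\ell(n)\,\gamma^{\rm loc}(n)\log n}.\tag{2}$$
For every infinite class, (2) is at least as strong as (1). When $\ell(n)$ and $\gamma^{\rm loc}(n)$ are both of order $\log n$, for example, it replaces $\log^2n$ by $\log^{3/2}n$, and this order is attained. The sections are arranged as follows.

- Section 2 gives the definitions and earlier results.
- Section 3 shows that small local entropy forces sparse disagreement sets into a few containers.
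- Section 4 proves (2), and the stronger comparison of exponents for a fixed class.
- Section 5 derives a minimax lower bound in terms of the growth function.
- Section 6 constructs classes for which (2) is tight.
- Section 7 discusses related techniques and what remains open.

## 2. Notation and Previous Results

We use the notation of [1]. The class $\mathcal F$ consists of functions $\mathcal X\to\{\pm1\}$. It has VC dimension $1\le d<\infty$ and growth function $\mathcal S_{\mathcal F}$. We write $\log x=\ln\max(x,e)$ and $a\wedge b=\min(a,b)$. The symbols $\lesssim$ and $\simeq$ hide absolute constants only.

A *sample* is a sequence of points, with repetitions allowed. The *trace* of a classifier is its vector of values on the sample, and $\rho_H$ is the Hamming distance between traces. An $\varepsilon$-*packing* is a set with pairwise distances greater than $\varepsilon$.

Let $\mathcal M^*(\gamma,n)$ be the largest size of a $\gamma$-packing of $\mathcal F$, over all samples of size $n$. Let $\mathcal M^{\rm loc}(\gamma,n,h)$ be the largest size of an $\varepsilon/2$-packing of a ball $\{g\in\mathcal F:\rho_H(f,g)\le\varepsilon/h\}$, over all samples of size $n$, all $f\in\mathcal F$ and all real $\varepsilon\ge\gamma$. The two fixed points are
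$$\gamma^*(n)=\max\{\gamma\in\mathbb N:\gamma\le\log\mathcal M^*(\gamma,n)\},\qquad \gamma^{\rm loc}(n)=\max\{\gamma\in\mathbb N:\gamma\le\log\mathcal M^{\rm loc}(\gamma,n,1)\}.$$
In [1] they are denoted by $\gamma^*_1(n)$ and $\gamma^{\rm loc}_{1,1}(n)$. Both are at most $\log\mathcal S_{\mathcal F}(n)$. We put
$$\Gamma(n)=\gamma^{\rm loc}(n)+1\ge2.$$

The *star number* $\mathbf s$ is the largest size of a set on which $\mathcal F$ realizes some labeling together with all its single-point flips [3].

The *Littlestone dimension* $\mathrm{Ldim}$ is the largest depth of a complete binary tree of points in which every root-to-leaf labeling is realized. It equals the optimal online mistake bound [4]. It is monotone under inclusion, and it is subadditive for products of classes on disjoint domains. If a class is split into two nonempty parts by its value at a point, then one part has strictly smaller Littlestone dimension. We let $\ell(n)$ be the largest Littlestone dimension of a restriction of $\mathcal F$ to at most $n$ points, so that
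$$d\wedge n\le\ell(n)\le\log_2\mathcal S_{\mathcal F}(n).$$

Haussler [9] showed that a family in $\{\pm1\}^n$ with VC dimension $d'$ and pairwise distances at least $\sigma$ has at most $e(d'+1)(2en/\sigma)^{d'}$ members. Section 5 of [1], building on [3], gives
$$(d\wedge n)+\log(\mathbf s\wedge n)\lesssim\gamma^{\rm loc}(n).\tag{3}$$
These facts yield the first two bounds in (1).

The third comes from the closest recent work. Theorem 3 of [6] bounds the size of a finite class by a polynomial in its star number whose degree is the Littlestone dimension. Combined with (3), this gives the term $\ell(n)\gamma^{\rm loc}(n)$. We need only the qualitative consequence, which also follows from [7]: a class with finite star number and finite Littlestone dimension is finite. By (3), therefore,
$$\gamma^{\rm loc}(n)\gtrsim\log n\quad\text{for every infinite class of finite Littlestone dimension.}\tag{4}$$

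## 3. Preliminaries on Packings and Containers

The local entropy enters the upper bound through the following standard covering argument.

**Lemma 1.** *Suppose that on a sample of size at most $N$, all pairwise distances in $G\subseteq\mathcal F$ lie in $(b,256b]$, where $b\ge\Gamma(N)$. Then $|G|<e^{10\Gamma(N)}$.*

*Proof.* Extend the sample to size $N$ by copies of one point. Keep at least half of $G$ that agrees at this point, so that distances are unchanged.

Since $\mathcal M^{\rm loc}(\Gamma(N),N,1)<e^{\Gamma(N)}$, every ball in $\mathcal F$ of radius $\varepsilon\ge\Gamma(N)$ is covered by at most $e^{\Gamma(N)}$ balls of radius $\varepsilon/2$ with centres in $\mathcal F$. Start from a ball of radius $256b$ containing the retained classifiers, and halve the radius nine times. Each resulting ball contains at most one of them. Hence $|G|\le2e^{9\Gamma(N)}<e^{10\Gamma(N)}$. ∎

Local entropy describes a set only up to a constant fraction of its size. The next lemma achieves a much smaller relative error at the same cost, provided that we only ask for a small set that nearly *contains* it. The point is that the cost $O(\Gamma)$ does not grow with the parameter $Q$. The proof combines a fingerprint procedure in the style of Kleitman and Winston [10] with Clarkson–Shor sampling [11].

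**Lemma 2 (Containers).** *Let $Q\ge e^{10}$ and $\Delta>0$, and let $N$ be an integer with $N\ge n\wedge Q^{20}\Gamma(N)$. Fix a sample of size $n$, a vector $c\in\{\pm1\}^n$, and a set $Y\subseteq[n]$ with $|Y|\le Q^{25}\Delta$. Let $G$ be a nonempty set of traces of $\mathcal F$ such that*
$$D_f=\{i\in Y:f_i\ne c_i\}$$
*has at most $Q^6\Delta$ elements for every $f\in G$. Then there is $K\subseteq Y$ with $|K|\le Q^{15}\Delta$ such that $|D_f\setminus K|\le\Delta$ for at least an $e^{-502\Gamma(N)}$ fraction of $G$.*

*Proof.* Write $\Gamma=\Gamma(N)$ and $r=\lceil20\Gamma/\ln Q\rceil\le2\Gamma$. For a sequence $T$ of indices, let $G(T)$ consist of those $f\in G$ for which $D_f$ contains every term of $T$. When $G(T)$ is nonempty, put
$$K(T)=\{i\in Y:\ i\in D_f\text{ for at least a }Q^{-9}\text{ fraction of }f\in G(T)\}.$$
By double counting, $|K(T)|\le Q^{15}\Delta$. Also, $K(T)$ contains the terms of $T$.

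Draw $f$ uniformly from $G$ and start with the empty sequence $T$. While $T$ has fewer than $r$ terms, do the following. If $|D_f\setminus K(T)|\le\Delta$, stop. Otherwise append a uniformly random element of $D_f\setminus K(T)$. Given $f$, any particular sequence of length $j$ is produced with probability at most $\Delta^{-j}$.

Suppose first that, with probability at least $1/2$, the procedure stops before reaching length $r$. Then for some $j<r$, it stops at one particular sequence $T$ of length $j$ with probability at least $(2r)^{-1}(Q^{25}\Delta)^{-j}$. The fraction of $f\in G$ with $|D_f\setminus K(T)|\le\Delta$ is therefore at least
$$\frac{Q^{-25(r-1)}}{2r}\ge\frac{e^{-500\Gamma}}{4\Gamma}\ge e^{-502\Gamma},$$
and we may take $K=K(T)$.

It remains to rule out that the procedure reaches length $r$ with probability greater than $1/2$. Suppose that it does. Each appended index shrinks $G(T)$ by a factor of at least $Q^9$. Thus each sequence of length $r$ has probability at most $(Q^9\Delta)^{-r}$, and its terms are distinct. It follows that at least
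$$\frac{(Q^9\Delta)^r}{2\,r!}\ge\frac12\Bigl(\frac{Q^9\Delta}{r}\Bigr)^r$$
different $r$-element sets $T$ are contained in some $D_f$. For each of them fix such an $f$, and call it $f_T$. In particular, $r\le Q^6\Delta$.

Form $Z\subseteq Y$ by keeping each index independently with probability $\pi=r/(Q^7\Delta)\le1/Q$. Call $T$ *retained* if
$$T\subseteq Z,\qquad|D_{f_T}\cap Z|\le2r,\qquad|Z|\le r+4\pi|Y|.$$
Conditionally on the first event, each of the other two fails with probability at most $1/4$, by Markov's inequality. Hence $T$ is retained with probability at least $\pi^r/2$. Fix a $Z$ with at least $Q^{2r}/4$ retained sets.

Since $(e|Z|/r)^r\ge\binom{|Z|}r\ge Q^r$, we have $r\le|Z|/2$. Consequently
$$|Z|\le8\pi|Y|\le8\bigl((n/Q)\wedge rQ^{18}\bigr).$$

A set of size at most $2r$ has at most $4^r$ subsets. So there are at least $Q^{2r}/4^{r+1}\ge Q^r$ different sets $D_f\cap Z$ of size at most $2r$. A Hamming ball of radius $r/64$ on $Z$ has at most $(64e|Z|/r)^{r/64}\le Q^{r/2}$ elements. A greedy choice therefore gives at least $Q^{r/2}\ge e^{10\Gamma}$ classifiers whose pairwise distances on $Z$ lie in $(r/64,4r]$.

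Repeat each point of $Z$ exactly $\lfloor Q/8\rfloor$ times. The resulting sample has size at most $n\wedge rQ^{19}\le N$. The distances now lie in $(b,256b]$, with $b=\lfloor Q/8\rfloor r/64\ge\Gamma$. This contradicts Lemma 1. ∎

## 4. Global Entropy in Terms of Local Entropy

We can now state the main result.

**Theorem 3.** *For every VC class and all integers $0\le\gamma<n$,*
$$\bigl(\log\mathcal M^*(\gamma,n)\bigr)^2\lesssim\ell(n)\,\gamma^{\rm loc}(n)\log\frac n{\gamma+1}.$$
*In particular, taking $\gamma=0$,*
$$\gamma^*(n)\le\log\mathcal S_{\mathcal F}(n)\lesssim\sqrt{\ell(n)\,\gamma^{\rm loc}(n)\log n}.$$

Together with (4), this bounds the gain from localization.

**Corollary 4.** *If $\mathcal F$ is infinite and has Littlestone dimension $L<\infty$, then for every $n$,*
$$\gamma^*(n)\le\log\mathcal S_{\mathcal F}(n)\lesssim\sqrt L\,\gamma^{\rm loc}(n).$$

The proof repeatedly partitions a set of traces. If some point has a reasonably balanced label, we split on it and charge the cost to the Littlestone dimension, as in the stable regularity lemma of Malliaris and Shelah [12]. If every label is nearly unanimous, we apply Lemma 2 at the scale where most of the disagreement lies. That scale can change from one step to the next, so we keep a separate potential for every scale. Concavity ensures that progress at one scale is not undone by a partition at another.

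**Proposition 5.** *Let $H_0$ be a nonempty set of traces of $\mathcal F$ on a sample of size $n$, with pairwise distances at least $\sigma\in[1,n]$. Put $\omega=n/\sigma$. Fix $u\ge160$, and let*
$$u_j=2^ju,\qquad J=\{j\ge0:u_j\le2\ln\omega\}.$$
*For $j\in J$, let $N_j$ be any integer with $N_j\ge n\wedge e^{5u_j/4}\Gamma(N_j)$. Then*
$$\ln|H_0|\le(u+2)\,\mathrm{Ldim}(H_0)+2^{16}\ln(1+\omega^3)\sum_{j\in J}\frac{\Gamma(N_j)}{u_j}.$$

*Proof.* For nonempty $H\subseteq H_0$, let $p_H(i)\le1/2$ be the fraction of $H$ taking the minority value at coordinate $i$. Define
$$\Psi_H(\varepsilon)=\sum_{i=1}^n\bigl(p_H(i)\wedge\varepsilon\bigr).$$
Put $\varepsilon_j=e^{-u_j}$, $\eta=\sigma/\omega^2$ and $A_j=2^{16}\Gamma(N_j)/u_j$, and consider
$$V(H)=\ln|H|-(u+2)\,\mathrm{Ldim}(H)-\sum_{j\in J}A_j\ln\Bigl(1+\frac{\Psi_H(\varepsilon_j)}\eta\Bigr).$$
Singletons have $V=0$, and $\Psi_H(\varepsilon)/\eta\le n/\eta=\omega^3$. It is enough to show that every $H$ with $|H|\ge2$ has a nonempty subset with larger $V$, since then $V(H_0)\le0$.

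We construct a partition of $H$ such that the part $H'$ containing a uniformly random member satisfies $\mathbb EV(H')>V(H)$. Three facts hold for every partition.

- The difference $\ln|H|-\mathbb E\ln|H'|$ is the Shannon entropy of the partition.
- We have $\mathrm{Ldim}(H')\le\mathrm{Ldim}(H)$.
- Since $z\mapsto\min(z,1-z,\varepsilon)$ is concave, $\mathbb E\Psi_{H'}(\varepsilon)\le\Psi_H(\varepsilon)$. By Jensen's inequality, none of the logarithms in the sum defining $V$ increases in expectation.

*Case 1: $p=p_H(i)>\varepsilon_0$ for some $i$.* Split $H$ by coordinate $i$. The entropy of the split is at most $p\ln(e/p)<p(u+1)$. Both parts have probability at least $p$, and one has smaller Littlestone dimension. Thus
$$\mathbb EV(H')-V(H)\ge p(u+2)-p(u+1)>0.$$

*Case 2: $p_H(i)\le\varepsilon_0$ for all $i$.* Let $c$ be the majority vector of $H$. Then $\Psi_H(\varepsilon_0)$ is the average of $\rho_H(f,c)$ over $f\in H$. By separation and the triangle inequality, this average is at least $\sigma/2$.

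Choose $j\ge0$ maximizing $\Psi_H(\varepsilon_j)/\sqrt{\varepsilon_j}$. The maximum exists because this ratio tends to zero. Write
$$\varepsilon=\varepsilon_j,\qquad\Psi=\Psi_H(\varepsilon),\qquad Q=\varepsilon^{-1/16}\ge e^{10}.$$
Comparison with index $0$ gives $n\varepsilon\ge\Psi\ge\sigma\sqrt\varepsilon$. Hence $\varepsilon\ge\omega^{-2}$, so that $j\in J$ and
$$\eta\le\sigma\varepsilon\le Q^{-8}\Psi.\tag{5}$$
Comparison with indices $j-1$ and $j+1$ gives
$$\Psi_H(Q^{-8})\le Q^4\Psi,\qquad\Psi_H(Q^{-32})\le Q^{-8}\Psi.\tag{6}$$
For $j=0$, the first inequality holds because then $\Psi_H(Q^{-8})=\Psi$.

Let $I_+=\{i:p_H(i)>Q^{-8}\}$ and $I_-=\{i:p_H(i)<Q^{-32}\}$, and let $Y$ consist of the remaining coordinates. By (6),
$$|I_+|\le Q^{12}\Psi,\qquad|Y|\le Q^{24}\Psi,\qquad\sum_{i\in Y}p_H(i)\le Q^4\Psi,\qquad\sum_{i\in I_-}p_H(i)\le Q^{-8}\Psi.$$
Let $G$ consist of the members of $H$ that differ from $c$ on at most $4Q^4\Psi$ coordinates of $Y$ and on at most $4Q^{-8}\Psi$ coordinates of $I_-$. Markov's inequality gives $|G|\ge|H|/2$.

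Put $\Delta=\Psi/Q$ and $\Gamma=\Gamma(N_j)$. Lemma 2 applies, with $N=N_j$, to every nonempty subset of $G$. Apply it repeatedly, each time making the covered traces a new part, until at least half of $G$ has been covered. This takes at most $e^{502\Gamma}+1$ steps. Whatever remains of $H$ forms one more part. The partition has entropy at most $503\Gamma$, and the parts obtained from containers have total probability at least $1/4$.

Let $H'$ be a part with container $K$. Each coordinate of $I_+\cup K$ contributes at most $\varepsilon$ to $\Psi_{H'}(\varepsilon)$. On the other coordinates, $p_{H'}(i)$ is at most the fraction of $H'$ that differs from $c_i$. Using (5),
$$\eta+\Psi_{H'}(\varepsilon)\le Q^{-8}\Psi+Q^{-16}\bigl(Q^{12}\Psi+Q^{15}\Delta\bigr)+\Delta+4Q^{-8}\Psi\le\frac{2\Psi}Q.$$

The random variable $\xi=(\eta+\Psi_{H'}(\varepsilon))/(\eta+\Psi)$ therefore satisfies $\xi\le2/Q$ with probability at least $1/4$. Also $\mathbb E\xi\le1$. Using $\ln\xi\le\xi$ on the complementary event, we obtain
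$$\mathbb E\ln\xi\le\frac14\ln\frac2Q+1\le-\frac{\ln Q}8=-\frac{u_j}{128}.$$
It follows that
$$\mathbb EV(H')-V(H)\ge\frac{A_ju_j}{128}-503\Gamma=9\Gamma>0.\qquad∎$$

*Proof of Theorem 3.* Put $\sigma=\gamma+1$, $\lambda=\log(n/\sigma)$, $\Gamma=\Gamma(n)$ and $\ell=\ell(n)$. Apply Proposition 5 with $N_j=n$ for all $j$. Summing the geometric series gives
$$\log\mathcal M^*(\gamma,n)\lesssim\ell u+\frac{\Gamma\lambda}u\qquad\text{for every }u\ge160.$$
If $\ell\le\Gamma\lambda$, take $u=160\sqrt{\Gamma\lambda/\ell}$. Otherwise, Haussler's bound and (3) give
$$\log\mathcal M^*(\gamma,n)\lesssim(d\wedge n)\lambda\lesssim\Gamma\lambda\le\sqrt{\ell\,\Gamma\lambda}.\qquad∎$$

Proposition 5 also lets us use a smaller sample at each coarse scale. For a fixed class, this improves the factor $\sqrt L$ exponentially.

**Theorem 6.** *Let $\mathcal F$ be infinite, with Littlestone dimension $L<\infty$. Define its VC density and its local exponent by*
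$$v=\limsup_{n\to\infty}\frac{\ln\mathcal S_{\mathcal F}(n)}{\ln n},\qquad\alpha=\limsup_{n\to\infty}\frac{\gamma^{\rm loc}(n)}{\ln n}.$$
*Then*
$$\alpha\le v\lesssim\alpha\log(L/\alpha).$$
*In particular, $\log\mathcal S_{\mathcal F}(n)\lesssim\gamma^{\rm loc}(n)\log L$ for infinitely many $n$.*

*Proof.* By (4) and Sauer's lemma, $1\lesssim\alpha\le v\le d\le L$. Apply Proposition 5 with
$$\sigma=1,\qquad u=\frac\alpha L\ln n,\qquad N_j=\lceil e^{2u_j}\rceil.$$
For large $n$ we have $u\ge160$ and $\Gamma(N_j)\le5\alpha u_j$ for every $j$, so the condition on $N_j$ holds. Moreover, $|J|\le2+\log_2(L/\alpha)$. Thus
$$\ln\mathcal S_{\mathcal F}(n)\lesssim\alpha\ln n+\alpha|J|\ln n,$$
which proves the first claim. For the second, take large $n$ with $\gamma^{\rm loc}(n)\ge(\alpha/2)\ln n$. ∎

## 5. Minimax Lower Bound

Let $\mathcal P(h,\mathcal F)$ be the set of distributions whose Bayes classifier $f^*$ belongs to $\mathcal F$ and which satisfy $|\mathbb E[Y\mid X]|\ge h$ almost surely. Let $R$ denote the probability of error. Theorem 3 turns the growth function, normally used for upper bounds, into a lower bound for every learning algorithm.

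**Corollary 7.** *Suppose that $|\mathcal F|\ge3$ and $n^{-1/2}\le h\le1/2$, and put $m=\lfloor nh^2\rfloor$. For every learner $\tilde f$ using $n$ observations, some $P\in\mathcal P(h,\mathcal F)$ satisfies*
$$\mathbb E\bigl(R(\tilde f)-R(f^*)\bigr)\gtrsim\frac{(\log\mathcal S_{\mathcal F}(m))^2}{nh\,\ell(m)\log m}.$$
*If $\mathcal F$ is infinite with Littlestone dimension $L<\infty$, the right side may be replaced by $\log\mathcal S_{\mathcal F}(m)/(\sqrt L\,nh)$.*

*Proof.* By Theorem 3 and Corollary 4, it suffices to prove a lower bound of order $\gamma/(nh)$, where $\gamma=\gamma^{\rm loc}(m)$. We follow Section 6 of [1], adding an atom to the marginal distribution so that pseudoconvexity is not needed.

We use Birgé's lemma [16, Corollary 2.18]. For $M\ge2$ distributions $P_i$ and disjoint events $E_i$, it gives
$$\min_iP_i(E_i)\le\max\Bigl\{0.71,\ \frac{\max_i\mathrm{KL}(P_i\|P_1)}{\ln M}\Bigr\}.$$

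Suppose that $\gamma\ge2$. On some sample of size $m$, a ball of radius $\varepsilon\ge\gamma$ contains an $\varepsilon/2$-packing of size at least $e^\gamma$. At least $e^\gamma/2\ge e^{\gamma/2}$ of its members agree at a fixed point $x_0$, and we keep only these. Spread mass $\gamma/(64\varepsilon)$ uniformly over the sample, and put the remaining mass at $x_0$. Any two retained classifiers then disagree with probability between $\gamma/(128m)$ and $\gamma/(32m)$.

If $\gamma=1$, take two classifiers that agree at one point and disagree at another. They exist because $|\mathcal F|\ge3$. Give mass $1/(64m)$ to the second point and the remaining mass to the first. The same bounds hold.

Let each retained classifier generate labels that are flipped with probability $(1-h)/2$. The divergence between any two of the resulting $n$-fold products is at most
$$n\cdot\frac\gamma{32m}\cdot h\ln\frac{1+h}{1-h}\le\frac{nh^2\gamma}{8m}\le\frac\gamma4.$$
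Decode $\tilde f$ to the nearest retained classifier. By Birgé's lemma, for some target the decoder errs with probability at least $0.29$. When it errs, the excess risk is at least $h\gamma/(256m)\ge\gamma/(256nh)$. ∎

At $h=1/2$, ERM has excess risk $\lesssim\log\mathcal S_{\mathcal F}(n)/n$. Since $\ln\mathcal S_{\mathcal F}$ is subadditive, Corollary 7 shows that this classical bound is minimax optimal up to a factor $O(\sqrt L)$ for every infinite class of Littlestone dimension $L$.

## 6. Estimation of the Fixed Points for Specific Classes

Two familiar classes attain (2). Thresholds have $\ell(n)\simeq\log\mathcal S_{\mathcal F}(n)\simeq\log n$ and $\gamma^{\rm loc}(n)\simeq1$. Singletons have $\ell(n)=1$ and $\gamma^{\rm loc}(n)\simeq\log\mathcal S_{\mathcal F}(n)\simeq\log n$. For these classes (1) is tight as well. The next theorem gives equality in (2) between these extremes.

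**Theorem 8.** *For all integers $a,k\ge1$ and $n\ge(30ak)^{9k}$, there is an infinite class with*
$$\mathrm{Ldim}(\mathcal F)\le21ak^2,\qquad\gamma^{\rm loc}(n)\le\log\mathcal M^{\rm loc}(1,n,\tfrac12)\le12a\ln n,\qquad\gamma^*(n)\ge\tfrac14ak\ln n.$$

For $L\ge21$, the choice $a=1$ and $k=\lfloor\sqrt{L/21}\rfloor$ shows that Corollary 4 is sharp. By the main upper bound of [1], ERM on this class has excess risk $\lesssim(\log n)/n$ at $h=1/2$. Thus the factor $\sqrt L$ in Section 5 is sharp too. The choice $a=1$ and $k\simeq\sqrt{\log n}$ gives the $\log^{3/2}n$ example from the introduction.

The classifiers are nested differences of sets, in the sense of [13], arranged along a random tree. Put $q=\lfloor n^{1/(3k)}\rfloor$ and $t=4k$. Then $q\ge(30ak)^3$, and hence
$$q\ge900ak^2\ln q.\tag{7}$$

Take a rooted tree of depth $k$ in which every internal node has $q^k$ children. Assign to the root a set $A(\text{root})$ of $q^{2k}$ points. For each child $w$ of a node $v$, form $A(w)$ by keeping each point of $A(v)$ with probability $1/q$. All these choices are independent. Define
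$$f_v(x)=(-1)^{\#\{\text{non-root nodes }w\text{ on the path to }v\,:\ x\in A(w)\}},$$
where the path includes $v$. Let $\mathcal T=\{f_z:z\text{ is a leaf}\}$.

We regard each node as lying below itself. If $w$ is a child of $v$ and $z$ lies below $w$, then
$$f_z=f_v\quad\text{outside }A(w).\tag{8}$$

**Lemma 9.** *The sets can be chosen so that the following hold.*

1. *For any $t$ children of one node, their sets have fewer than $t$ common points.*
2. *For any $q^2$ leaves below distinct children of a node $v$, their classifiers all agree on fewer than $q^2$ points of $A(v)$.*
3. *The classifiers of any two distinct leaves differ on at least $q/4$ points.*

The proof consists of three union bounds and is given in the appendix.

*Proof of Theorem 8.* Fix sets as in Lemma 9. Let $\mathcal F$ be the product, on disjoint domains, of $a$ copies of $\mathcal T$ and the class of singletons on $\mathbb N$. The last factor serves only to make $\mathcal F$ infinite.

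*Global entropy.* The copies of $\mathcal T$ occupy $aq^{2k}\le n$ points. By property 3 and (7), they give $q^{ak^2}$ traces with pairwise distances at least $q/4>ak^2\ln q$. Therefore
$$\gamma^*(n)\ge\lfloor ak^2\ln q\rfloor\ge\tfrac14ak\ln n.$$

*Littlestone dimension.* Suppose that $\mathcal T$ shatters a binary tree of depth $D\ge tk$. The points along any branch are distinct. We encode a branch realized by $f_z$ as follows.

Keep a node $v$ above $z$, initially the root, and predict each successive label with $f_v$. By (8), every mistake occurs at a point of $A(w)$, where $w$ is the child of $v$ above $z$. After $t$ mistakes with the current $v$, property 1 leaves fewer than $t$ candidates for $w$. Record which one is correct, and replace $v$ by $w$. No mistakes occur once $v=z$.

The positions of the at most $tk$ mistakes, together with the at most $k$ recorded choices, determine the branch. Hence
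$$2^D\le t^k\Bigl(\frac{eD}{tk}\Bigr)^{tk}\le\Bigl(\frac{2eD}{tk}\Bigr)^{tk},$$
which forces $D<5tk=20k^2$. By subadditivity, $\mathrm{Ldim}(\mathcal F)\le20ak^2+1$.

*Traces on small sets.* We claim that $\mathcal T$ has at most $q^{25k}$ traces on any set $Y$ of at most $q^3$ points. This is clear if $|Y|<t$.

Otherwise, call a node $v$ *full* if $|Y\cap A(v)|\ge t$. The root is full. By property 1, a fixed $t$-element set is contained in $A(v)$ for at most $\sum_{i=0}^k(t-1)^i\le t^k$ nodes. So there are at most $t^kq^{3t}$ full nodes.

If $v$ is the last full node on the path to a leaf $z$, then by (8) the classifiers $f_z$ and $f_v$ differ on fewer than $t$ points of $Y$. The number of traces is therefore at most $t^kq^{6t}\le q^{25k}$.

*Traces in small balls.* Let $Y$ be any set of points, and let $c$ be any labeling of $Y$. We claim that at most $n^{10}$ traces of $\mathcal T$ on $Y$ are within distance $q-1$ of $c$. By the previous step we may assume that $|Y|>q^3$.

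Call a leaf *close* if its trace is within this distance. Call a node *live* if a close leaf lies below it, and *big* if its set contains more than $q^3$ points of $Y$.

A big node $v$ has fewer than $q^2$ live children. Otherwise, choose close leaves below $q^2$ distinct children. All of them agree with $c$ on more than $q^3-q^2(q-1)=q^2$ points of $A(v)$, contrary to property 2. Since ancestors of big live nodes are big and live, there are at most $2q^{2k}$ such nodes.

Each close leaf is either big, or lies below a non-big child $w$ of a big live node. There are at most $2q^{3k}$ such children. The leaves below $w$ agree outside $A(w)$, and by the previous step they have at most $q^{25k}$ traces on $Y\cap A(w)$. The total number of traces is at most
$$2q^{2k}+2q^{28k}\le q^{30k}\le n^{10}.$$

*Local entropy.* On a sample of size $n$, let $G$ be an $\varepsilon/2$-packing of a ball of radius $2\varepsilon$ around $f_0\in\mathcal F$. Put $\lambda=7ak^2\ln q$, so that $|G|\le q^{ak^2}(n+1)\le e^\lambda$.

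There is a subsample on which the members of $G$ remain distinct and are all within distance $72\lambda$ of $f_0$. If $\varepsilon\le6\lambda$, the whole sample will do. Otherwise, keep each coordinate with probability $6\lambda/\varepsilon$. A given pair then becomes equal with probability at most $e^{-3\lambda}$. By Chernoff's bound, a given member is farther than $72\lambda$ from $f_0$ with probability at most $2^{-72\lambda}$. A union bound gives the required subsample.

By (7), $72\lambda\le q-1$. Applying the bound for small balls to each copy of $\mathcal T$, we conclude that
$$|G|\le n^{10a}(n+1)\le n^{12a}.\qquad∎$$

## 7. Discussion and Open Problems

Theorem 3 can be read as a lower bound for online learning. If localization gains a factor $\kappa=\log\mathcal S_{\mathcal F}(n)/\gamma^{\rm loc}(n)$, then on some set of at most $n$ points every deterministic online learner can be forced to make $\gtrsim\kappa\log\mathcal S_{\mathcal F}(n)/\log n$ mistakes. This is $\kappa$ times the number guaranteed by Sauer's lemma.

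Several earlier comparisons are related. Pathak and Zhivotovskiy [8] show that the local and global versions of the Dudley and Sudakov functionals are equivalent, which is not true of the fixed points considered here. Kupavskii and Zhivotovskiy [17] bound local packing numbers from above by counting traces, whereas our inequality runs in the opposite direction. Containers for geometric set systems are studied by Dutta, Ghosh and Moran [15]. Dreier et al. [14] use sampling to pass from many neighbourhoods to many small ones in monadically stable graph classes. That hypothesis is much stronger than finite Littlestone dimension.

Two questions are not settled here.

1. The classes in Theorem 8 depend on $n$, and Theorem 6 shows that no infinite class can keep a gain of order $\sqrt L$ at all large sample sizes. We do not know whether the logarithm in Theorem 6 is necessary, or whether $v$ can be bounded by a function of $\alpha$ alone.
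2. The examples in Theorem 8 have $\gamma^{\rm loc}(n)\gtrsim\log n$, as every infinite class of finite Littlestone dimension must. For smaller local entropy, (2) remains valid and thresholds attain it. We have not determined for which other parameter values it is sharp.

## Appendix A. Proofs

*Proof of Lemma 9.* We show that each property fails with probability less than $1/3$.

For property 1, there are at most $q^{k^2}$ internal nodes, $q^{kt}$ choices of $t$ children, and $q^{2kt}$ choices of $t$ points. All the chosen points lie in all the chosen sets with probability at most $q^{-t^2}$. Since $t=4k$, the failure probability is at most $q^{-3k^2}$.

For the other two properties, condition on $x\in A(v)$, and let $z$ be a leaf below a child $w$ of $v$. Then
$$\frac1{2q}\le\mathbb P\bigl(f_z(x)\ne f_v(x)\mid x\in A(v)\bigr)\le\frac1q.\tag{9}$$
Indeed, a disagreement requires $x\in A(w)$, and it occurs whenever $w$ is the last node on the path to $z$ whose set contains $x$. For leaves below distinct children of $v$, these events are conditionally independent. Different points behave independently.

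For property 2, fix the $q^2$ leaves, which determine $v$. By (9), the probability that a given point lies in $A(v)$ and receives the same label from all of them is at most
$$(1-1/(2q))^{q^2}+q^{-q^2}\le2e^{-q/2}.$$
There are at most $q^{k^2q^2}$ choices of leaves and $q^{2kq^2}$ choices of $q^2$ points. The failure probability is therefore at most $(2q^{3k^2}e^{-q/2})^{q^2}$, which is less than $1/3$ by (7).

For property 3, the last common ancestor of two distinct leaves has depth at most $k-1$. By (9), their classifiers disagree at a given point with probability at least $q^{-k}/2$. Their distance is thus binomial, with mean at least $q^k/2\ge q/2$. By Chernoff's bound, it is below $q/4$ with probability at most $e^{-q/16}$. There are at most $q^{2k^2}$ pairs of leaves, and $q^{2k^2}e^{-q/16}<1/3$ by (7). ∎
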